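# The price of hidden regeneration times: exact minimax constants for the bootstrap of a Markov chain

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Markov chain satisfying a known minorization condition regenerates at times that cannot be read from its path. We compute the resulting loss of accuracy. The setting is a bounded function of a stationary chain on a cube. The kernel satisfies a one-step minorization and is uniformly close, in the Kantorovich distance, to a central kernel with a continuous positive density; no other regularity is imposed on it. Let $w$ be the conditional probability of a regeneration given a transition of the central chain, and put $\chi=\mathbb E\{-\log(1-w)\}$. Let the sample size $n$ tend to infinity, and then the radius of the neighbourhood to zero. If the function is not degenerate under the minorizing measure, the minimax relative mean squared error for the asymptotic variance is $2\log n/(\chi n)$. Under Cramér's condition for that measure, the minimax root mean squared Kolmogorov error for the law of the standardized mean is $\log n/(4\sqrt\pi\,\chi n)$. Both constants are attained by thinning a sequence of pseudo-regeneration times, for which an approximation of the kernel of fixed precision is enough. In this sense the value of a small set is measured by $\chi$, and not by its frequency of regeneration.

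*Keywords:* bootstrap; Edgeworth expansion; local asymptotic minimax risk; Markov chain; Nummelin splitting; small set

## 1. Introduction

The path of a Markov chain with a recurrent atom breaks into independent cycles, which can be resampled (Datta and McCormick 1993). Bertail and Clémençon (2006) showed that their regenerative block bootstrap (RBB) then has error $O_P(n^{-1})$, as for independent data. A general Harris chain has no atom. Under a minorization condition it still regenerates (Nummelin 1978; Athreya and Ney 1978), but the variables marking the regenerations are not part of the data.

The approximate regenerative block bootstrap (ARBB) of Bertail and Clémençon simulates these variables, using coins computed from an estimate of the transition density. For the standardized mean of a stationary chain its error is $O_P(\alpha_n^{1/2}n^{-1/2})$, where $\alpha_n$ is the uniform mean squared error of the density estimate on the small set. They propose to select the minorization that produces the most regenerations on average.

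This raises a question that does not seem to have been asked. *How much accuracy must any method lose because the regeneration times are hidden, and which feature of the minorization determines the loss?*

We answer it exactly, in a local minimax sense, for bounded functions of stationary chains on a cube whose kernels are near a continuous positive one. The loss is a factor of order $\log n$. Its constant depends on the chain and on the minorization through one number $\chi$. This is the exponential rate at which the probability that all the ARBB coins fail tends to zero along a typical path. The same number governs the variance and the sampling distribution.

Earlier results on the distribution give rates of convergence for particular methods. The moving block bootstrap reaches about $n^{-3/4}$ (Götze and Künsch 1996). The Markov bootstrap of Horowitz (2003) comes within a small power of $n^{-1}$ for very smooth densities. For the variance, flat-top lag windows and jackknifed batch means have mean squared error $O(\log n/n)$ under geometric mixing (Politis and Romano 1995; Dingeç *et al.* 2015). The order $n^{-1}$ is available on a fixed finite state space (Agrawal *et al.* 2024).

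The closest sharp results that we know concern analytic spectral densities in Gaussian or linear models (Golubev 1993; Efromovich 1998). There the constant is set by a prescribed decay of the covariances. In our problem it is set by typical paths, and the optimal window is built from the path.

Several tools are borrowed. Spreading a perturbation over many lags is standard in spectral lower bounds; a recent instance is arXiv:2612.09246. Hiding information in the fine structure of a continuous variable goes back to Robins and Ritov (1997), and is used for conditional independence by Shah and Peters (2020). Our variance computation is of the type found in Brillinger and Rosenblatt (1967). What is new is the exponent $\chi$, together with two constructions that meet at it: a rule for thinning pseudo-regeneration times, and a chain whose hidden memory is weighted by the inverse of its conditional probability of survival.

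Section 2 states the main theorem. Section 3 describes the optimal procedure and discusses the choice of the small set. Section 4 contains the proofs.

## 2. Markov chains with hidden regeneration times

### 2.1. Notation and definitions

Let $E=[0,1]^d$ and let $f:E\to\mathbb R$ be bounded and measurable. Fix a closed box $S\subset E$ of positive volume $|S|$, a number $\delta\in(0,1]$, and a probability measure $\Phi$ on $S$ with Lebesgue density $\phi$. A kernel $P$ satisfies condition $\mathcal M$ if
$$P(x,\cdot)\ge\delta\,\Phi\qquad\text{for all }x\in S .$$
The chain can then be generated as follows. If $X_i=x$, with probability $\delta 1_S(x)$ set $Y_i=1$ and draw $X_{i+1}$ from $\Phi$. Otherwise set $Y_i=0$ and draw $X_{i+1}$ from the normalized residual kernel. Only $X_1,\dots,X_n$ are observed.

Let $P_0$ satisfy $\mathcal M$ and have a continuous positive density $p_0$ on $E^2$. With $d_K$ the Kantorovich distance, define
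$$\mathcal P(\eta)=\Big\{P\text{ satisfying }\mathcal M:\ \sup_{x\in E}d_K\big(P(x,\cdot),P_0(x,\cdot)\big)\le\eta\Big\}.$$
Members of this class need not have densities. We always take $\eta$ so small that
$$P(x,S)\ge c_S:=\tfrac12|S|\min p_0\qquad(x\in E,\ P\in\mathcal P(\eta)).$$
Then $P^2(x,\cdot)\ge c_S\delta\Phi$, so the chains are geometrically ergodic, uniformly over the class and the starting point. We write $\mu$ for the invariant law of $P$, $\mu_0$ for that of $P_0$, and $\mathbb E_P$ for the stationary expectation.

Let $\kappa_j$ be the limit of $n^{-1}$ times the $j$th cumulant of $\sum_{i\le n}f(X_i)$. Put $\sigma^2=\kappa_2$ and $\gamma=\kappa_3/\sigma^3$. The distribution to be estimated is
$$H_n(x)=\mathbb P_P\Big(\frac1{\sigma\sqrt n}\sum_{i=1}^n\{f(X_i)-\mu(f)\}\le x\Big).$$
We use two assumptions, of which the second implies the first.

- $\mathcal H_1$. $\operatorname{Var}_\Phi(f)>0$.
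- $\mathcal H_2$. $\limsup_{|t|\to\infty}|\int e^{itf}d\Phi|<1$.

### 2.2. Preliminary remarks

Under $P_0$, and given the path, the $Y_i$ are independent Bernoulli variables with parameters $w(X_i,X_{i+1})$, where
$$w(x,y)=\frac{\delta 1_S(x)\phi(y)}{p_0(x,y)} .$$
This is the retrospective coin of Mykland *et al.* (1995), on which the ARBB is based. Define
$$\chi=\mathbb E_{P_0}\big[-\log\{1-w(X_1,X_2)\}\big]\in(0,\infty].\tag{1}$$
By the ergodic theorem, $-n^{-1}\log\mathbb P_{P_0}(Y_1=\dots=Y_n=0\mid X)\to\chi$ almost surely. Equivalently, $\chi$ is the relative entropy rate of $P_0$ with respect to the defective kernel $P_0-\delta1_S\Phi$. Jensen's inequality gives
$$\chi\ge\mu_0(S)\log\frac1{1-\delta}\ge\delta\mu_0(S),$$
and the last quantity is the frequency of regeneration.

### 2.3. Main asymptotic result

Consider the minimax risks
$$V_n(\eta)=\inf_{\tilde\sigma^2}\sup_{P\in\mathcal P(\eta)}\mathbb E_P\Big(\frac{\tilde\sigma^2}{\sigma^2}-1\Big)^2,\qquad B_n(\eta)=\inf_{\tilde H}\sup_{P\in\mathcal P(\eta)}\Big\{\mathbb E_P\sup_x|\tilde H(x)-H_n(x)|^2\Big\}^{1/2}.$$
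The infima run over all randomized estimators based on $X_1,\dots,X_n$. They may use $f$, $\mathcal M$ and $P_0$. In particular, $\tilde H$ may be any bootstrap distribution.

**Theorem 2.1.** *Under $\mathcal H_1$,*
$$\lim_{\eta\downarrow0}\lim_{n\to\infty}\frac n{\log n}V_n(\eta)=\frac2\chi .$$
*Under $\mathcal H_2$,*
$$\lim_{\eta\downarrow0}\lim_{n\to\infty}\frac n{\log n}B_n(\eta)=\frac1{4\sqrt\pi\,\chi}.$$
*The inner limits may be read as either upper or lower limits, and $1/\infty=0$. The lower bounds hold for every fixed $\eta>0$.*

Thus, when $\chi<\infty$, no bootstrap attains the rate $n^{-1}$ uniformly over any of these neighbourhoods.

*Remark 2.1.* If the $Y_i$ are observed, the true cycles are independent. The estimators of Section 3.2, applied to these cycles with $m=0$, then make both risks $O(n^{-1})$. The logarithm is therefore the price of not seeing the $Y_i$.

*Remark 2.2.* Our least favourable kernels have singular parts. The theorem makes no claim about subclasses with uniformly bounded or Hölder densities. It also does not cover studentized statistics, or the unbounded functions and polynomial return times allowed by Bertail and Clémençon (2006).

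## 3. Thinned pseudo-regeneration

### 3.1. Approximating the coins

Partition $E$ into finitely many boxes of positive volume, called *cells*, so that $S$ is a union of cells. Write $[x]$ for the cell containing $x$. For cells $A,B$, set
$$q(A,B)=\mathbb P_{P_0}(X_2\in B\mid X_1\in A),\qquad w_q(A,B)=\frac{\delta 1\{A\subset S\}\Phi(B)}{q(A,B)} .$$
We regard $w_q$ also as a function on $E^2$. Under $P_0$ it is the conditional expectation of $w(X_1,X_2)$ given the two cells. Hence $w_q\le1$, and Jensen's inequality gives
$$\chi_q:=\mathbb E_{P_0}\{-\log(1-w_q)\}\le\chi.\tag{2}$$

For $M\ge1$, define the *cost* of a transition by
$$s(x,y)=\min\{-\log(1-w_q(x,y)),\,M\}.$$
Along nested partitions with mesh tending to zero, martingale convergence shows that $\mathbb E_{P_0}s$ tends to $\mathbb E_{P_0}\min\{-\log(1-w),M\}$. This last quantity increases to $\chi$ with $M$.

The density $p_0$ is uniformly continuous and the cells have null boundaries. So, for every $\varepsilon>0$, a fine enough partition and then a small enough $\eta$ ensure that
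$$\sum_B|P(x,B)-q([x],B)|\le\varepsilon\qquad(x\in E,\ P\in\mathcal P(\eta)).\tag{3}$$

### 3.2. The algorithm

Fix constants $T>1$ and $\bar\alpha>0$, and put
$$r=\lceil\log^2n\rceil,\qquad m=\Big\lceil\frac{\log n}{2(T-1)}\Big\rceil,\qquad N=\lfloor n/\bar\alpha\rfloor .$$

1. Given the data, draw independent Bernoulli variables $\hat Y_i$ with parameters $w_q(X_i,X_{i+1})$.

2. Let $\tau_0$ be the first $i$ with $\hat Y_i=1$. Let $\tau_j$ be the first $i>\tau_{j-1}$ such that
$$\hat Y_i=1\quad\text{and}\quad\sum_{t=\tau_{j-1}+1}^{i-1}s(X_t,X_{t+1})\ge T .$$
The $j$th block is $(X_{\tau_{j-1}+1},\dots,X_{\tau_j})$.

3. Discard $r$ blocks and number the next ones $1,\dots,N$. Let $l_j$ be the length of block $j$ and $F_j$ the sum of $f$ over it. Put
$$\hat\alpha=N^{-1}\sum l_j,\qquad \hat Z_j=F_j-l_j\,\frac{\sum F_i}{\sum l_i}.$$

4. Let $\sum^{(m)}$ denote a sum over ordered tuples in $\{1,\dots,N\}$ whose largest and smallest entries differ by at most $m$. Compute
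$$U_2=\frac1N\sum\nolimits^{(m)}\hat Z_i\hat Z_j,\qquad U_3=\frac1N\sum\nolimits^{(m)}\hat Z_i\hat Z_j\hat Z_k,\qquad\hat\beta=\frac1N\sum\nolimits^{(m)}\hat Z_i(l_j-\hat\alpha),$$
and then
$$\hat\sigma^2=\frac{U_2}{\hat\alpha},\qquad\hat\gamma=\frac{U_3-3\hat\beta\hat\sigma^2}{\hat\alpha\,\hat\sigma^3}.$$

We truncate $\hat\sigma^2$ to $[1/n,n]$ and $\hat\gamma$ to $[-n,n]$. If the data contain too few blocks, we set them to $1$ and $0$. With $\mathcal N$ the standard normal distribution function, the estimate of $H_n$ is the empirical Edgeworth expansion
$$\hat H(x)=\mathcal N(x)+\frac{\hat\gamma}{6\sqrt n}(1-x^2)\,\mathcal N'(x).$$

The two conditions in step 2 have different roles. The cost condition makes it very likely that a *true* regeneration has occurred somewhere in the block. The pseudo-regeneration makes the sequence of cells, and with it the clock measuring the cost, start almost afresh.

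### 3.3. Accuracy of the procedure

**Theorem 3.1.** *Assume $\mathcal H_1$ and let $0<\chi'<\chi$. One can choose $M,T,\bar\alpha$, the partition and $\eta>0$, all independent of $n$, so that*
$$\limsup_n\frac n{\log n}\sup_{P\in\mathcal P(\eta)}\mathbb E_P\Big(\frac{\hat\sigma^2}{\sigma^2}-1\Big)^2\le\frac2{\chi'} .$$
*Under $\mathcal H_2$ one also has*
$$\limsup_n\frac n{\log n}\sup_{P\in\mathcal P(\eta)}\Big\{\mathbb E_P\sup_x|\hat H(x)-H_n(x)|^2\Big\}^{1/2}\le\frac1{4\sqrt\pi\,\chi'} .$$

The matrix $q$ takes the place of the density estimate in the ARBB. Its error $\varepsilon$ in (3) must be small, but it need not tend to zero with $n$.

### 3.4. Choice of the small set

Write $w_i=w(X_i,X_{i+1})$. The criterion of Bertail and Clémençon (2006, Section 3.6) is the conditional mean number of regenerations, $\sum w_i$. Theorem 2.1 ranks minorizations by the limiting average of $-\log(1-w_i)$ instead. The best minorization to know is the one that minimizes the conditional probability of no regeneration at all.

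The two rankings can disagree. Take $p_0\equiv1$ on $[0,1]^2$, with $\Phi$ uniform on $S$.

- For $S=[0,1]$ and $\delta=1/2$, the regeneration frequency is $0.5$ and $\chi=\log2\approx0.69$.
- For $S=[0,1/2]$ and $\delta=0.49$, the frequency is $0.245$ and $\chi=\frac14\log50\approx0.98$.

The second choice regenerates less than half as often, yet it gives the smaller minimax risks. For observed regenerations, Glynn and Iglehart (1987) noted that the most frequently visited atom need not be the best one.

## 4. Technical proofs

The positive constants $C,c$ may change from line to line. They do not depend on $n$ or on $P\in\mathcal P(\eta)$. Put $\bar f=f-\mu(f)$.

We use the spectral method of Nagaev (1957); see Hennion and Hervé (2001). Let $K$ be a uniformly ergodic kernel acting on bounded functions, and let $K_z$ be an analytic perturbation of it. Near $z=0$, the operator $K_z$ has exactly one eigenvalue $e^{\Lambda(z)}$ close to $1$. This eigenvalue is simple, its eigenprojection is analytic, and the $n$th power of the remaining part of $K_z$ is $O(e^{-cn})$. The constants depend only on the ergodicity constants and on a bound for $K_z$ near zero. When $K_z$ is the exponential tilt by an additive functional, the derivatives of $\Lambda$ at zero are the long-run cumulants of that functional.

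**Lemma 4.1.** *Under $\mathcal H_1$, $\sigma^2\ge c$ on $\mathcal P(\eta)$. Under $\mathcal H_2$, uniformly in $x$ and in $P\in\mathcal P(\eta)$,*
$$H_n(x)=\mathcal N(x)+\frac{\gamma}{6\sqrt n}(1-x^2)\mathcal N'(x)+O(n^{-1}).$$

**Proof.** Let $\Sigma_n=\sum_{i\le n}\bar f(X_i)$ and $I=\{2\le i\le n:Y_{i-1}=Y_i=1\}$. Given all the $Y_i$ and the states with index outside $I$, the states with index in $I$ are independent with law $\Phi$. Every three steps produce an element of $I$ with conditional probability at least $c_S\delta^2$. Thus $|I|\ge cn$ outside an event of probability $Ce^{-cn}$.

It follows that $\operatorname{Var}\Sigma_n\ge cn\operatorname{Var}_\Phi(f)$. Under $\mathcal H_2$ it also follows that $|\mathbb Ee^{it\Sigma_n}|\le Ce^{-cn}$ for $|t|$ bounded away from zero.

For small complex $z$, the spectral method gives $\mathbb Ee^{z\Sigma_n}=a(z)e^{n\Lambda(z)}+O(|z|e^{-cn})$. Here $a(z)=1+O(z^2)$, because $\mathbb E\Sigma_n=0$. So for $|t|\le c\sqrt n$,
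$$\Big|\mathbb Ee^{it\Sigma_n/(\sigma\sqrt n)}-e^{-t^2/2}\Big(1+\frac{\gamma(it)^3}{6\sqrt n}\Big)\Big|\le\frac Cn(t^2+t^6)e^{-t^2/4}+C|t|e^{-cn}.$$
Esseen's smoothing inequality, with cut-off $n$, finishes the proof. ∎

Let $\mathcal F_t$ be generated by the states up to time $t$ and the coins up to time $t-1$. In this filtration $X$ has kernel $P$. Given the states and the coins $\hat Y$ up to time $\tau_j$, the law of $X_{\tau_j+1}$ is proportional to $P(X_{\tau_j},dy)\,w_q(X_{\tau_j},y)$. Hence the end points $\xi_j=X_{\tau_j}$ form a Markov chain on $S$, with a kernel that we call $K$. Block $j+1$ depends on the earlier blocks only through $\xi_j$.

**Lemma 4.2.** *There is a constant $C_1=C_1(M,\delta,c_S)$ with the following property. For each $T>1$, if (3) holds with $\varepsilon$ small enough, independently of the partition, then:*

*(a) the block lengths have exponential tails, uniformly given the earlier blocks;*

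*(b) $\sup_{x,x',D}|K(x,D)-K(x',D)|\le2e^{-T}$;*

*(c) the stationary mean block length $\alpha$ satisfies $\alpha\,\mathbb E_Ps\le T+C_1$, and*
$$|\mathbb E_Ps-\mathbb E_{P_0}s|\le M\varepsilon(1+1/\min p_0).$$

**Proof.** (a) For $x\in S$ we have $\int P(x,dy)w_q(x,y)\ge\delta-\varepsilon\ge\delta/2$. Also $s\ge w_q$ and $w_q\le1$. Every two steps therefore add a cost of at least $\delta/4$ with conditional probability at least $c_S\delta/4$. They produce a pseudo-regeneration with conditional probability at least $c_S\delta/2$. This proves (a). It also shows that, once the cost has reached $T$, the mean remaining length of the block is bounded in terms of $\delta$ and $c_S$.

(b) Introduce a reference process on the cells. It starts from $(\Phi(B))_B$, moves according to $q$, and carries conditionally independent coins $Y_t$ with parameters $w_q$.

For the real chain, given $\xi_0=x$, the law of the first cell of the block is within $C\varepsilon/\delta$ of $(\Phi(B))_B$. This follows from (3) and the identity $q([x],B)w_q([x],B)=\delta\Phi(B)$.

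At each later step, give the real chain its true splitting variable $Y_t$. The pair $([X_{t+1}],Y_t)$ takes the values $(B,1)$ and $(B,0)$ with conditional probabilities
$$q(A,B)w_q(A,B)\quad\text{and}\quad P(X_t,B)-q(A,B)w_q(A,B),\qquad A=[X_t].$$
These are within $\varepsilon$, in $\ell^1$, of the reference probabilities. By the argument for (a), the reference process accumulates cost $T$ in a mean time bounded independently of the partition. Coupling step by step, the two histories of cells and coins agree until that time, except with probability at most $C_T\varepsilon$.

In the reference process, the probability of seeing no $Y_t=1$ before the cost reaches $T$ is
$$\mathbb E\prod_t(1-w_q)\le\mathbb E\exp\Big(-\sum_ts\Big)\le e^{-T}.$$
Now stop the real history at the first $Y_t=1$, on the event that this step is among those needed to reach cost $T$. Then $X_{t+1}$ has the law $\Phi$ conditioned on its cell, and the cost already spent is a function of the cells. So the conditional law of $\xi_1$ given this history does not depend on $x$. The supremum in (b) is therefore at most $e^{-T}+2C_T\varepsilon$, which is at most $2e^{-T}$ for small $\varepsilon$.

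(c) By the ergodic theorem, $\alpha\,\mathbb E_Ps$ is the stationary mean of $\sum_{t=\tau_{j-1}+1}^{\tau_j}s(X_t,X_{t+1})$. Since $s\le M$, the last observation in the proof of (a) bounds it by $T+C_1$.

The row vector $v=(\mu(A))_A$ satisfies $\|v-vq\|_1\le\varepsilon$. The matrix $q$ preserves $(\mu_0(A))_A$, and it contracts vectors of sum zero by the factor $1-\min p_0$. So $v$ is within $\varepsilon/\min p_0$ of $(\mu_0(A))_A$. With (3), this proves the second inequality. ∎

For the stationary block sequence put $Z_j=F_j-\mu(f)l_j$. It is centred, by the ergodic theorem. Define
$$\sigma_B^2=\sum_j\mathbb EZ_0Z_j,\qquad\kappa_B=\sum_{j,k}\mathbb EZ_0Z_jZ_k,\qquad\beta=\sum_j\operatorname{Cov}(Z_0,l_j).$$

**Lemma 4.3.** *We have $\sigma_B^2=\alpha\sigma^2$ and $\kappa_B=\alpha\kappa_3+3\beta\sigma^2$.*

**Proof.** For small real $z$, let $v_z$ be the eigenfunction of $v\mapsto P(e^{z\bar f}v)$ that is close to $1$, with eigenvalue $e^{\Lambda(z)}$. Then $e^{z\Sigma_t-t\Lambda(z)}v_z(X_t)$ is an $\mathcal F_t$-martingale. Put
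$$\tilde v_z(x)=\mathbb E\big[e^{z\bar f(X_{\tau_0+1})}v_z(X_{\tau_0+1})\mid\xi_0=x\big].$$
Optional stopping at $\tau_0+1$ and $\tau_1+1$, justified by Lemma 4.2(a), gives
$$\tilde v_z(x)=\mathbb E\big[e^{zZ_1-\Lambda(z)l_1}\tilde v_z(\xi_1)\mid\xi_0=x\big].$$
Let $e^{\Lambda_B(z,u)}$ be the leading eigenvalue of $K$ tilted by $e^{zZ_1+ul_1}$. We have shown that $\Lambda_B(z,-\Lambda(z))=0$. Now
$$\Lambda(z)=\tfrac12\sigma^2z^2+\tfrac16\kappa_3z^3+O(z^4),$$
and, for $u=O(z^2)$,
$$\Lambda_B(z,u)=\alpha u+\tfrac12\sigma_B^2z^2+\beta zu+\tfrac16\kappa_Bz^3+O(z^4).$$
Compare the coefficients of $z^2$ and $z^3$. ∎

**Proof of Theorem 3.1.** *Choice of the constants.* Take $\chi'<\chi''<\chi$, and take $M$ with $\mathbb E_{P_0}\min\{-\log(1-w),M\}>\chi''$. Put $\bar\alpha=(T+C_1+1)/\chi''$, with $T$ so large that $\bar\alpha/(T-1)<1/\chi'$. Finally, choose the partition and $\eta$ so that Lemma 4.2 applies and $\mathbb E_Ps>\chi''$ on $\mathcal P(\eta)$. For large $n$ we then have
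$$\alpha\le\bar\alpha-1/\chi'',\qquad m\bar\alpha\le\frac{\log n}{2\chi'} .\tag{4}$$

By Lemma 4.2(b), the retained blocks are stationary up to a total variation error that is $O(n^{-p})$ for every $p$. By (a), (b) and the moment inequalities for geometrically mixing sequences, a centred sum of $N$ polynomials in $m+1$ consecutive blocks has $L^p$ norm at most $Cm^C\sqrt N$. In particular, by (4), the data contain enough blocks outside an event of probability $O(n^{-p})$. The estimators are truncated, so such events can be ignored.

*Bias.* Let $\vartheta=2e^{-T}$. Each application of $K$ multiplies the oscillation of a function by at most $\vartheta$. Conditioning successively on the end points, we obtain for $a,b\ge0$
$$|\mathbb EZ_0Z_a|\le C\vartheta^a,\qquad|\operatorname{Cov}(Z_0,l_{\pm a})|\le C\vartheta^a,\qquad|\mathbb EZ_0Z_aZ_{a+b}|\le C\vartheta^{a+b}.$$
All joint cumulants of the $Z_j$ and $l_j$ decay geometrically in the largest gap between their indices, and so are summable.

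Let $U_2^\circ,U_3^\circ$ be $U_2,U_3$ with $Z$ in place of $\hat Z$. Since $\vartheta^m\le n^{-1/2-c}$, their expectations are $\sigma_B^2+o(n^{-1/2})$ and $\kappa_B+o(n^{-1/2})$.

*Centring.* With $\bar Z=N^{-1}\sum Z_j$, we have $\hat Z_j=Z_j-\bar Zl_j/\hat\alpha$. Moreover
$$\frac1N\sum\nolimits^{(m)}\mathbb EZ_il_j=O(1),\qquad\frac1N\sum\nolimits^{(m)}\mathbb EZ_iZ_jl_k=2m\alpha\sigma_B^2+O(1).$$
Expanding the products gives, in $L^2$,
$$U_2=U_2^\circ+O(N^{-1/2}),\qquad U_3=U_3^\circ-6m\sigma_B^2\bar Z+O(N^{-1/2}).\tag{5}$$

*Variance.* We write moments as sums over partitions of products of cumulants (Leonov and Shiryaev 1959). In $\operatorname{Var}(NU_2^\circ)$, each of the two cross pairings contributes $N\{2m\sigma_B^4+O(1)\}$, and the fourth cumulant contributes $O(N)$. Thus
$$\operatorname{Var}U_2^\circ=\{4m\sigma_B^4+O(1)\}/N.\tag{6}$$
The same count gives $\hat\beta=\beta+O(\sqrt{m/N})$ in $L^2$.

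For the third order, put $c_{ij}=\mathbb EZ_iZ_j$. Up to $O(N^{-1/2})$ in $L^2$,
$$U_3^\circ-6m\sigma_B^2\bar Z=\frac1N\sum\nolimits^{(m)}\big(Z_iZ_jZ_k-c_{ij}Z_k-c_{ik}Z_j-c_{jk}Z_i\big).$$
The variance of this sum involves partitions of two triples of indices. The subtracted terms remove the partitions in which a pair inside one triple is a part. The split into the two triples cancels against the squared mean.

Each remaining partition with at most two parts contributes $O(Nm)$. The others are the six cross pairings. There are $3m^2N(1+o(1))$ admissible triples, so each cross pairing contributes $3m^2N\sigma_B^6(1+o(1))$. Hence
$$\operatorname{Var}(U_3^\circ-6m\sigma_B^2\bar Z)=18m^2\sigma_B^6N^{-1}(1+o(1)).\tag{7}$$

*Conclusion.* Outside an event of probability $O(n^{-p})$, each of $U_2,U_3,\hat\beta,\hat\alpha$ is within $N^{-1/3}$ of its limit. We may therefore linearize the ratios, using $\sigma^2\ge c$. Lemma 4.3 and (5)–(7) give, uniformly in $P$,
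$$\mathbb E\Big(\frac{\hat\sigma^2}{\sigma^2}-1\Big)^2\sim\frac{4m}N,\qquad\mathbb E(\hat\gamma-\gamma)^2\sim\frac{18\alpha m^2}N .$$
By (4), these are asymptotically at most $2\log n/(\chi'n)$ and $9\log^2n/(2\chi'^2n)$. Finally, $\sup_x|1-x^2|\mathcal N'(x)=(2\pi)^{-1/2}$, so Lemma 4.1 gives
$$\sup_x|\hat H(x)-H_n(x)|\le\frac{|\hat\gamma-\gamma|}{6\sqrt{2\pi n}}+\frac Cn .$$
This proves both statements. ∎

**Proof of Theorem 2.1.** The upper bounds follow from Theorem 3.1. For the lower bounds, fix $\eta$ and suppose that $\chi<\infty$. Take $k=2$ for the variance and $k=3$ for the distribution. Fix $\lambda\in(0,1/4)$ and $t_0>0$, on which constants may now depend. Put
$$L=\lfloor(\tfrac12-2\lambda)\log n/\chi\rfloor,\qquad|\theta|\le t_0/\sqrt n .$$

*Step 1: a base chain.* Fix a fine partition into cells. Let $\nu_B=\Phi(\cdot\mid B)$ if $\Phi(B)>0$, and let $\nu_B$ be uniform on $B$ otherwise. Define
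$$P_1(x,\cdot)=\sum_Bq([x],B)\,\nu_B .$$
This kernel satisfies $\mathcal M$, and its retrospective coin is $w_q$. By (2), $\max w_q<1$. Since $q(A,B)\ge c\mu_0(B)$, both $P_1$ and its time reversal are uniformly ergodic.

We take the partition so fine that $\mathcal P(\eta)$ contains every kernel that satisfies $\mathcal M$ and whose cell probabilities are uniformly close enough to $q$.

Subdivide the cells into finitely many Borel sets, called *letters*, on each of which $f$ oscillates by at most $1/n$. Let $f_n$ be constant on letters, with $\|f_n-f\|_\infty\le1/n$. By multilinearity and uniform ergodicity, replacing $f$ by $f_n$ changes $\kappa_2$ and $\kappa_3$ by $O(1/n)$ throughout $\mathcal P(\eta)$. We make this replacement.

Write $\ell_t$ for the letter of $X_t$, and $q(a,b)$ also for the transition probabilities between letters under $P_1$. From now on $\mathbb E_1$, $\bar f$ and $\sigma$ refer to $P_1$ and $f_n$. Let
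$$g=\sum_{j\ge0}P_1^j\bar f,\qquad D(a,b)=g(b)-P_1g(a).$$
The function $D$ is bounded, $\sum_bq(a,b)D(a,b)=0$, and $\mathbb E_1D^2=\sigma^2$.

For a word $\omega=(a_0,\dots,a_L)$, define
$$\Gamma(\omega)=\prod_{j=1}^L\{1-w_q(a_{j-1},a_j)\},\qquad A(\omega)=\frac1{\sigma\sqrt L}\sum_{j=0}^L\bar f(a_j).$$
With $h_1(x)=x$ and $h_2(x)=x^2-1$, put
$$b_k(\omega)=h_{k-1}(A(\omega))\,1\{\Gamma(\omega)\ge n^{-1/2+\lambda}\},\qquad u(\omega,b)=b_k(\omega)D(a_L,b).$$
Then $|u|\le CL$.

Under $P_1$, the ergodic theorem gives $-L^{-1}\log\Gamma\to\chi_q\le\chi$ in probability. The indicator in $b_k$ therefore tends to $1$ in probability. Also, $A$ has bounded moments of all orders, is asymptotically standard normal, and is asymptotically independent of the last transition. Consequently
$$J:=\mathbb E_1u^2=(k-1)!\,\sigma^2+o(1).\tag{8}$$

*Step 2: a hidden memory.* We define a Markov chain of words. Its state $\omega_t$ lists the letters seen since the last regeneration, keeping at most the last $L+1$. Suppose that the current word $\omega$ ends in $a$.

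- With probability $q(a,b)w_q(a,b)$, set $Y_t=1$ and move to the one-letter word $(b)$.
- With probability
$$q(a,b)\Big\{1-w_q(a,b)+\theta\,1\{|\omega|=L+1\}\frac{u(\omega,b)}{\Gamma(\omega)}\Big\},\tag{9}$$
set $Y_t=0$ and append $b$, deleting the first letter if necessary.

These probabilities sum to one, because $D$ is conditionally centred. The quantity (9) equals $q(a,b)\{1-w_q(a,b)\}\{1+O(\Delta)\}$, where $\Delta=Ln^{-\lambda}$. So it is non-negative for large $n$.

*Step 3: storing the memory in the state.* For each word $\omega$ of length at least two whose last letter $b$ has positive probability, draw $n^3$ independent *marks* from $\nu_B(\cdot\mid b)$, where $B$ is the cell containing $b$. The marks are almost surely distinct. A mark carries its word, and any other point of $E$ carries the one-letter word formed by its own letter.

Given the marks, define a kernel $P_\theta$ on $E$ as follows. From $x$, with probability $\delta1_S(x)$, draw the next state from $\Phi$; it is almost surely unmarked. Otherwise, choose the next word according to (9), and move to a uniformly chosen mark of that word.

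This kernel satisfies $\mathcal M$, and its cell probabilities are within $O(\Delta)$ of $q$. Hence $P_\theta\in\mathcal P(\eta)$ for large $n$. Whatever the marks, the words carried by the states follow the chain of Step 2. In particular, the cumulants $\kappa_j(\theta)$ of $f_n$ do not depend on the marks.

Now average over the marks. A mark is used twice among the $n$ observations with probability at most $n^2/n^3$. So, up to $O(1/n)$ in total variation, the observations are obtained from their letters by independent draws from the laws $\nu_B(\cdot\mid b)$. These draws do not involve $\theta$. It is therefore enough to consider randomized estimators based on the letters.

*Step 4: the law of the letters.* Condition on the letters up to time $t$, on the initial word, and on the coins before time $t-L$. Each configuration of $(Y_{t-L},\dots,Y_{t-1})$ has its weight under $P_1$, multiplied by $L$ factors of the form $1+O(\Delta)$. Hence
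$$\mathbb P_\theta\big(|\omega_t|=L+1\mid\text{letters up to }t\big)=\Gamma(\ell_{t-L},\dots,\ell_t)\{1+O(L\Delta)\}.$$
This cancels the denominator in (9). Once $L+1$ letters have been seen,
$$\mathbb P_\theta\big(\ell_{t+1}=b\mid\text{letters up to }t\big)=q(\ell_t,b)\big[1+\theta\,u(\ell_{t-L},\dots,\ell_t,b)\{1+O(L\Delta)\}\big].\tag{10}$$

Let $Q_\theta$ be the law under which the first $L+1$ letters are stationary for $P_1$, and the later ones follow (10) without its error term. Under $P_\theta$, the law of the first $L+1$ letters is within $O(L\Delta)$ of their law under $P_1$. Given these letters, the relative entropy of the rest with respect to $Q_\theta$ is $O(n\theta^2L^4\Delta^2)=o(1)$. So the law of the observed letters is within $o(1)$ of $Q_\theta$ in total variation, uniformly in $\theta$.

Under $Q_\theta$, any $L+2$ consecutive letters have a law within $O(L^2|\theta|)$ of their law under $P_1$. The Fisher information of $Q_\theta$ is therefore $n\{J+o(1)\}$, uniformly in $\theta$.

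*Step 5: the cumulants.* Write $f_t=\bar f(\ell_t)$ and $u_t=u(\ell_{t-L},\dots,\ell_{t+1})$. Start the word chain at time $-2r$ from a one-letter word with the invariant law of $P_1$. By time $-r$ it is within $Ce^{-cr}$ of stationarity. Multiplying the ratios in (10), we find, for every function $G$ of the letters in $[-r,r]$,
$$\mathbb E_\theta G=\mathbb E_1G+\theta\sum_{t=-2r+L}^{r-1}\mathbb E_1(Gu_t)+O(\|G\|_\infty n^{-1/2-\lambda/2}).$$

Apply this to the moments appearing in
$$\kappa_j=\sum_{t_2,\dots,t_j}\operatorname{cum}(f_0,f_{t_2},\dots,f_{t_j}).$$
The series may be restricted to $|t_i|\le r$ with negligible error. Under a density $1+\theta U$ with $U$ centred, the derivative of a joint cumulant at $\theta=0$ is the joint cumulant with $U$ added. Stationarity and geometric mixing thus give, for $j=2,3$,
$$\kappa_j(\theta)=\kappa_j(0)+\theta\,\mathcal C_j+o(n^{-1/2}),\qquad\mathcal C_j=\lim_{R\to\infty}\operatorname{cum}(\underbrace{W,\dots,W}_{j},u_0),\tag{11}$$
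where $W=\sum_{|t|\le R}f_t$ and the cumulant is taken under $P_1$.

To evaluate $\mathcal C_j$, condition on $\ell_{-L},\dots,\ell_1$. The parts of $W$ on the two sides of this window are then independent. By forward and backward uniform ergodicity, the conditional variance and third cumulant of $W$ differ from constants by bounded amounts, uniformly in $R$. As $R\to\infty$, its conditional mean tends to
$$\bar W=\sigma\sqrt L\,A+D(\ell_0,\ell_1)+e,$$
where $e$ is a bounded function of $\ell_{-L},\dots,\ell_0$. Since $u_0$ is centred and bounded in every $L^p$,
$$\mathcal C_2=\mathbb E_1(\bar W^2u_0)+O(1),\qquad\mathcal C_3=\mathbb E_1(\bar W^3u_0)-3\,\mathbb E_1(\bar W^2)\,\mathbb E_1(\bar Wu_0)+O(\sqrt L).$$

Expand the powers of $\bar W$, and recall that $D(\ell_0,\ell_1)$ is centred given the past. This yields
$$\mathcal C_j=j\,(\sigma\sqrt L)^{j-1}\,\mathbb E_1\{h_{j-1}(A)\,b_k\,D^2\}+O(L^{(j-2)/2}).$$
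For $j=k$ the expectation is exactly $J$. Therefore
$$\mathcal C_k=k(\sigma\sqrt L)^{k-1}J\,(1+o(1)),\qquad\text{and in both cases}\quad\mathcal C_2=O(\sqrt L).\tag{12}$$

*Step 6: conclusion.* The van Trees inequality (Gill and Levit 1995) bounds a quadratic Bayes risk below by the reciprocal of the sum of the mean Fisher information and the information of the prior. The squared cosine prior on $|\theta|\le t_0/\sqrt n$ has information $n\pi^2/t_0^2$. So every estimator $\tilde\theta$ has Bayes risk at least
$$\frac{1+o(1)}{n(J+\pi^2/t_0^2)}$$
under $Q_\theta$. We may truncate $\tilde\theta$ to the support of the prior, which makes $n(\tilde\theta-\theta)^2$ bounded. By Steps 3 and 4, the same bound then holds for the chains $P_\theta$, averaged over the marks.

For $k=2$, (11) turns any estimator of the variance into an estimator of $\theta$. Using (8) and (12), and letting $t_0\to\infty$ after $n$, we get
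$$V_n(\eta)\ge(1+o(1))\frac{\mathcal C_2^2}{n\sigma^4J}=(1+o(1))\frac{4L}n .$$

For $k=3$, (11) and (12) give
$$\gamma(\theta)=\gamma(0)+\theta\,\mathcal C_3/\sigma^3+o(L/\sqrt n).$$
In the same way, the minimax mean squared error for $\gamma$ is at least
$$(1+o(1))\frac{\mathcal C_3^2}{n\sigma^6J}=(1+o(1))\frac{18L^2}n .$$
Given any $\tilde H$, put $\tilde\gamma=6\sqrt{2\pi n}\,\{\tilde H(0)-1/2\}$. By Lemma 4.1,
$$|\tilde\gamma-\gamma|\le6\sqrt{2\pi n}\,\sup_x|\tilde H(x)-H_n(x)|+Cn^{-1/2}.$$
Hence $B_n(\eta)\ge(1+o(1))\,L/(2\sqrt\pi\,n)$.

Since $L\sim(1-4\lambda)\log n/(2\chi)$, letting $\lambda\downarrow0$ proves both lower bounds. ∎
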